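\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma,authoryear]{natbib}
\usepackage{fullpage}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\title{Safe Screening and Convex Finite-Sum Minimization\\ in $\widetilde O(\sqrt N)$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe screening rule never discards a relevant feature, but it may also fail to discard the irrelevant ones. We ask how many passes over the data are enough to guarantee both. For multi-task feature learning with $N$ samples in total and $d$ features, we give a deterministic safe rule that discards \emph{every} feature that is inactive with margin $\gamma$. It makes $\widetilde O(\sqrt N\log(1/\gamma))$ passes, and both its passes and its memory depend only polylogarithmically on $d$. It allows arbitrary data matrices, any smooth convex loss, and any convex row penalties. The rule comes from a general theorem: a sum of $d$ \emph{arbitrary} Lipschitz convex functions of $N$ variables can be minimized to accuracy $\epsilon$ in $O(\sqrt N\log(dN)\log(dN/\epsilon))$ passes, storing only $\mathrm{poly}(N,\log(d/\epsilon))$ of them. Bounds of this kind were known for linear programs, whereas the standard high-accuracy bound for general convex sums, from cutting planes, is linear in $N$. The proof replaces self-concordant barriers by an averaging inequality for the chords of a convex function. We count passes and memory, and place no limit on local computation.
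\end{abstract}

\section{Introduction}

Multi-task feature learning (MTFL) fits several related models at once and makes them select the same few features \citep{Argyriou2007}. In applications such as genetics, the number $d$ of features far exceeds the total number $N$ of samples. The data may not fit in memory, and reading them becomes a dominant cost.

Safe screening \citep{Ghaoui2012,Wang2015b} addresses this by certifying that certain features have zero coefficients. The DPC rule of \citet{Wang2015} does so for MTFL with a separate data matrix for each task. It encloses the dual solution in a ball and tests each feature against that ball. In their experiments, DPC removes more than $90\%$ of the inactive features. Gap Safe rules \citep{Ndiaye2017} shrink a similar ball while a solver runs.

However, safety says nothing about how many features are removed. DPC carries no such guarantee. For Gap Safe rules, \citet{Ndiaye2020} bound the number of iterations needed to remove the features that are inactive with a given margin $\gamma$. The bound inherits the convergence rate of the solver. For first-order solvers it is therefore polynomial in $1/\gamma$ or depends on the conditioning of the data.

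The underlying problem is to minimize a sum of $d$ convex functions of $N$ variables, one for each feature, to high accuracy in few passes. We know of the following bounds, stated up to logarithms.
\begin{itemize}
\item For general convex sums, cutting-plane methods use $N$ passes \citep{Vaidya1996}. Randomized smoothing uses $N^{1/3}\epsilon^{-2/3}$ passes at relative accuracy $\epsilon$ \citep{Bubeck2019}, which helps only at low accuracy.
\item If the terms are constraints, the reweighting method of \citet{Clarkson1995} uses $N$ passes \citep{Assadi2019}, and fewer if few constraints are active.
\item Interior point methods use $\sqrt d$ iterations when each term has a barrier with bounded parameter \citep{Nesterov1994,LSZ2019}. For convex quadratic constraints, $(dN)^{1/4}$ iterations suffice \citep{Anstreicher2004}.
\item For \emph{linear} programs, the barrier of \citet{Lee2019} gives $\sqrt N$ iterations, and \citet{Liu2023} implement it in $\sqrt N$ passes and $N^2$ space. \citet{Brand2026} obtain a similar pass bound for minimum-cost flow. For scalar losses that satisfy growth conditions, there are also sparsification methods \citep{Jambulapati2024}.
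\end{itemize}
The bound for linear programs does not cover MTFL. With $T$ tasks, each feature gives a quadratic constraint of rank up to $T$. Approximating it by half-spaces takes exponentially many in $T$, or else new variables for every feature.

In this paper, we show that $\widetilde O(\sqrt N)$ passes suffice for \emph{every} sum of Lipschitz convex functions (Theorem~\ref{thm:main}). The terms need not be smooth, polyhedral, or of low rank. From this we obtain \textbf{c}hord \textbf{e}nvelope \textbf{s}creening (CES), a safe rule that discards all features with margin $\gamma$ (Theorem~\ref{thm:ces}). CES also applies to models with several row regularizers, an extension that \citet{Wang2015} proposed as future work. Our results concern passes and memory. We prove neither a running time bound nor a lower bound.

The new ingredient is the \emph{chord envelope} of a convex function, together with its averaging inequality (Theorem~\ref{thm:average}). Several other ingredients are borrowed. Optimizing over ellipsoids with a $\log\det$ objective is classical \citep{Khachiyan1993}. Softening a constraint by an exponent of order $\log d$ follows \citet{Lee2019}. Importance sampling inside a small ball is used by \citet{Carmon2021}. The Cauchy--Schwarz bound on the length of a path is familiar from \citet{Nesterov2008}, and our summaries use merging and halving as in \citet{Chazelle1996}. The averaging inequality itself resembles in form the two-point inequality of \citet{Bobkov1997}.

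Section~\ref{sec:basics} gives the model and states the general theorem. Section~\ref{sec:dual} reduces screening to a convex sum. Section~\ref{sec:ces} proves the general theorem and presents CES. Section~\ref{sec:other} treats other convex programs, and Section~\ref{sec:conclusion} concludes. Three routine lemmas are proved in the appendix.

\medskip
\noindent\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. An \emph{ellipsoid} is a pair $\cE=(\theta,V)$, where $\theta\in\R^N$ and $V$ is positive definite. We set
\[
\|u\|_V=(u^\top V^{-1}u)^{1/2},\qquad e_V(a)=(a^\top Va)^{1/2}=\max\nolimits_{\|u\|_V\le1}\ip au .
\]
The $\ell$th row of a matrix $W$ is $w^\ell$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ also hides logarithmic factors.

\section{Basics}\label{sec:basics}

There are $T$ tasks with data matrices $X_t\in\R^{N_t\times d}$, and $N=\sum_tN_t$. Let $x_\ell^{(t)}$ be the $\ell$th column of $X_t$. For $\theta=(\theta_1,\dots,\theta_T)\in\R^N$, define
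\[
A_\ell\theta=\big(\ip{x_\ell^{(1)}}{\theta_1},\dots,\ip{x_\ell^{(T)}}{\theta_T}\big)\in\R^T .
\]
We scale the data so that $\|x_\ell^{(t)}\|\le1$, and hence $\|A_\ell\|\le1$. The vector $\sum_\ell A_\ell^\top w^\ell$ lists the predictions for all tasks. We consider the model
\begin{equation}\label{eq:model}
\min_{W\in\R^{d\times T}}\ \cL\Big(\sum\nolimits_{\ell=1}^dA_\ell^\top w^\ell\Big)+\sum\nolimits_{\ell=1}^dR_\ell(w^\ell),
\end{equation}
where $\cL$ is convex with a $1$-Lipschitz gradient and each $R_\ell:\R^T\to\R$ is convex.

The model of \citet{Wang2015} has $\cL(z)=\frac12\|y-z\|^2$ and $R_\ell(w)=\lambda\|w\|$. Model~\eqref{eq:model} also allows the logistic loss, and penalties such as $\lambda\|w\|+\lambda'\|w\|_1+\rho\|w\|^2$. A ridge term needs no artificial samples here, so it leaves $N$ unchanged.

We use the standard multi-pass model. The input is a list of $d$ items in an arbitrary fixed order, each described by at most $B$ bits. An item is either a convex function or a feature $(A_\ell,R_\ell)$. A \emph{pass} reads the list once. On reading an item, the algorithm may replace its state by any function of the state and the item. Its \emph{memory} is the number of bits in the state. The dimensions, the accuracy, and the domain or the loss are known in advance.

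\begin{theorem}\label{thm:main}
Let $\cK$ be a nonempty closed convex subset of the unit ball of $\R^N$. Let $f_1,\dots,f_d$ be convex and $1$-Lipschitz on $\cK$, and let $f=\sum_\ell f_\ell$. Let $\epsilon\in(0,1)$ and $\Lambda=\log(4dN/\epsilon)$. There is a deterministic algorithm that finds $\hat\theta\in\cK$ with $f(\hat\theta)\le\min_\cK f+\epsilon$, using
\[
O\big(\sqrt N\,\log(2dN)\,\Lambda\big)\ \text{passes}\qquad\text{and}\qquad B\,(N\Lambda)^{O(1)}\ \text{bits of memory}.
\]
\end{theorem}

By rescaling, other radii and Lipschitz constants enter only through the logarithm $\Lambda$.

\section{The Dual Problem}\label{sec:dual}

In this section, we write the dual of~\eqref{eq:model} as a sum of Lipschitz functions. Let $W_*$ solve~\eqref{eq:model}, and put
\[
z^*=\sum\nolimits_\ell A_\ell^\top w_*^\ell,\qquad\theta^*=-\nabla\cL(z^*).
\]
The optimality conditions are $A_\ell\theta^*\in\partial R_\ell(w_*^\ell)$ for all $\ell$. We assume that a number $M\ge1$ is known with
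\begin{equation}\label{eq:M}
\|\theta^*\|\le M,\qquad\sum\nolimits_\ell\|w_*^\ell\|\le M .
\end{equation}
For the squared loss and the penalties listed above, comparison with $W=0$ shows that we may take $M=\max\{1,\|y\|,\|y\|^2/(2\lambda)\}$.

Define the convex, $3M$-Lipschitz functions
\[
g_0(\theta)=\max_{\|z\|\le3M}\{-\ip\theta z-\cL(z)\},\qquad
g_\ell(\theta)=\max_{\|w\|\le M}\{\ip{A_\ell\theta}w-R_\ell(w)\},
\]
and let $g=\sum_{\ell=0}^dg_\ell$. For $\ell\ge1$, the term $g_\ell$ depends only on feature $\ell$.

\begin{lemma}\label{lem:dual}
The following hold.

\textup{1.} If $\|\theta\|\le M$, then $g(\theta)\ge g(\theta^*)+\frac12\|\theta-\theta^*\|^2$.

\textup{2.} If $A_\ell\theta^*$ is in the interior of $\partial R_\ell(0)$, then row $\ell$ is zero in every solution of~\eqref{eq:model}.
\end{lemma}

We say that feature $\ell$ is \emph{inactive with margin $\gamma$} if $\partial R_\ell(0)$ contains the ball of radius $\gamma$ around $A_\ell\theta^*$. For $R_\ell=\lambda\|\cdot\|$, this means $\|A_\ell\theta^*\|\le\lambda-\gamma$.

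\section{The CES Rule}\label{sec:ces}

By Lemma~\ref{lem:dual}, screening reduces to minimizing a convex sum. Most of this section therefore proves Theorem~\ref{thm:main}. Section~\ref{sec:guide} gives the plan, Section~\ref{sec:path} constructs a path of ellipsoids that leads to a minimizer, and Section~\ref{sec:follow} follows this path in few passes. Section~\ref{sec:rule} states the rule.

\subsection{Guidelines for Developing CES}\label{sec:guide}

Suppose that, on some ellipsoid, the terms differ from their tangents by amounts whose sum is small. Then one pass can summarize $f$ on this ellipsoid: it adds up the tangents and keeps a weighted sample of the remainders. We need a short sequence of such ellipsoids, each close to the previous one, that ends near a minimizer. We will take the minimizers of a potential $F_\beta$ as $\beta$ increases. The main task is to design $F_\beta$ so that it grows when either the center or the shape of the ellipsoid moves away from its optimal value.

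We first remove the domain. Extend each term to $\R^N$ by
\[
f_\ell(\theta)=\min\nolimits_{z\in\cK}\{f_\ell(z)+\|\theta-z\|\}.
\]
The extension is convex and $1$-Lipschitz. It satisfies $f_\ell(\theta)\ge f_\ell(\mathrm P_\cK\theta)$, where $\mathrm P_\cK$ is the projection onto $\cK$, because $\|\theta-z\|\ge\|\mathrm P_\cK\theta-z\|$ for $z\in\cK$. Thus $f$ attains its minimum $f^\circ$ over $\R^N$ at a point $\theta^\circ$ with $\|\theta^\circ\|\le1$, and we may project onto $\cK$ at the end. After subtracting constants, we also assume $f_\ell(0)=0$. Throughout, we fix
\begin{equation}\label{eq:par}
q=2\lceil\log_2(dN)\rceil+20,\qquad r=\frac1{36q},\qquad\tau=\frac{r^2}{128}.
\end{equation}
Then $2^q\ge\max\{d,12qN\}$ and $\tau\le\log(1+r^2/64)$.

\subsection{Estimation of the Optimal Solution by Ellipsoids}\label{sec:path}

\subsubsection{The chord envelope}

For a convex function $h:\R^N\to\R$, we define its \emph{chord envelope} by
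\begin{equation}\label{eq:chord}
\Ch h(\theta,V)=\max_{0\le p\le1,\ \|u\|_V\le1}\Big\{p\,h\big(\theta+(1-p)u\big)+(1-p)\,h(\theta-pu)\Big\}.
\end{equation}
This is the greatest height at $\theta$ of a chord of $h$ whose endpoints are at $V$-distance at most $1$. Clearly $\Ch h(\theta,V)\ge h(\theta)$, and $\Ch h$ is nondecreasing in $V$. Adding an affine function to $h$ adds its value at $\theta$ to $\Ch h$. Writing $u=Ev$ with $\|v\|\le1$ shows that $(\theta,E)\mapsto\Ch h(\theta,EE^\top)$ extends to a convex function of $\theta$ and the matrix $E$, with value $h(\theta)$ at $E=0$.

The next theorem gives more than convexity. When two ellipsoids are averaged, the result can be stretched along the line between their centers at no cost.

\begin{theorem}\label{thm:average}
Let $(\theta_0,V_0)$ and $(\theta_1,V_1)$ be ellipsoids, and put $\bar\theta=\frac12(\theta_0+\theta_1)$ and $\delta=\theta_1-\theta_0$. Suppose that $V$ is positive definite and that, for all $a\in\R^N$,
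\begin{equation}\label{eq:admissible}
e_V(a)^2\le e_{V_0}(a)e_{V_1}(a)+\tfrac18\big(e_{V_1}(a)-e_{V_0}(a)\big)^2+\tfrac1{16}\ip a\delta^2 .
\end{equation}
Then every convex $h$ satisfies $\Ch h(\bar\theta,V)\le\frac12\Ch h(\theta_0,V_0)+\frac12\Ch h(\theta_1,V_1)$.
\end{theorem}

\begin{proof}
For $p\in\{0,1\}$, the expression in~\eqref{eq:chord} is $h(\bar\theta)$, and the bound follows from convexity. Fix $p\in(0,1)$ and let $m=p(1-p)$. For $|\eta|\le m$, both $p_0=p-\eta$ and $p_1=p+\eta$ lie in $(0,1)$. Define
\[
Z=\Big\{\tfrac12(z_0+z_1+\eta\delta):\ |\eta|\le m,\ \ \|z_i\|_{V_i}\le p_i(1-p_i)\ \text{ for } i=0,1\Big\}.
\]
This set is compact. It is convex because $p_i(1-p_i)$ is concave in $\eta$.

Take $z=\frac12(z_0+z_1+\eta\delta)\in Z$, and let $x_i=\theta_i+z_i/p_i$ and $x_i'=\theta_i-z_i/(1-p_i)$. Using $u=z_i/(p_i(1-p_i))$ in~\eqref{eq:chord}, we get
\[
p_ih(x_i)+(1-p_i)h(x_i')\le\Ch h(\theta_i,V_i).
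\]
Direct substitution gives
\[
\bar\theta+\frac zp=\frac{p_0x_0+p_1x_1}{2p},\qquad
\bar\theta-\frac z{1-p}=\frac{(1-p_0)x_0'+(1-p_1)x_1'}{2(1-p)} .
\]
Both right sides are convex combinations. Hence
\[
p\,h\Big(\bar\theta+\frac zp\Big)+(1-p)\,h\Big(\bar\theta-\frac z{1-p}\Big)\le\tfrac12\Ch h(\theta_0,V_0)+\tfrac12\Ch h(\theta_1,V_1).
\]
The left side is the expression in~\eqref{eq:chord} at $\bar\theta$ with $u=z/m$. It remains to show that $Z/m$ contains $\{u:\|u\|_V\le1\}$.

We compare support functions. Fix $a\ne0$, and write
\[
e_i=e_{V_i}(a),\qquad\bar e=\tfrac12(e_0+e_1),\qquad b=\ip a\delta,\qquad\kappa=(1-2p)(e_1-e_0)+b .
\]
For fixed $\eta$, the largest value of $\ip az$ is $(m-\eta^2)\bar e+\eta\kappa/2$. Put $\eta=sm$. Since $m\le\frac14$, the support function of $Z/m$ at $a$ is at least
\[
\omega=\max_{|s|\le1}\Big\{\Big(1-\frac{s^2}4\Big)\bar e+\frac{s\kappa}2\Big\}.
\]
If $|\kappa|\le\bar e$, the choice $s=\kappa/\bar e$ gives $\omega\ge\bar e+\kappa^2/(4\bar e)$. Otherwise, $s=\pm1$ gives $\omega\ge\frac34\bar e+\frac12|\kappa|$. In both cases $\omega^2\ge\bar e^2+\kappa^2/8$. Moreover,
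\[
\bar e^2=e_0e_1+\tfrac14(e_1-e_0)^2,\qquad\kappa^2\ge\tfrac12b^2-(e_1-e_0)^2 .
\]
Thus $\omega^2$ is at least the right side of~\eqref{eq:admissible}, and $\omega\ge e_V(a)$.
\end{proof}

\subsubsection{The path of ellipsoids}

A term may rise steeply just outside an ellipsoid. To detect this, we let each term inflate the ellipsoid by its own factor $\sigma$, and we penalize small factors. For $\beta\ge0$ and $\cE=(\theta,V)$, define
\begin{align}
\Psi_{\ell,\beta}(\cE)&=\min_{0<\sigma\le2}\big\{\beta\,\Ch f_\ell(\theta,\sigma^2V)+\sigma^{-q}\big\},\label{eq:Psi}\\
H(\cE)&=\tfrac12\big(\|\theta\|^2+\tr V-\log\det V\big),\nonumber\\
F_\beta(\cE)&=H(\cE)+\sum\nolimits_{\ell=1}^d\Psi_{\ell,\beta}(\cE).\nonumber
\end{align}
Note that $H\ge0$. As a function of $(\cE,\sigma_1,\dots,\sigma_d)$, the objective is continuous and at least $\beta f^\circ+H(\cE)+\sum_\ell\sigma_\ell^{-q}$. Its sublevel sets are therefore compact, and $F_\beta$ has a minimizer $\cE_\beta=(\theta_\beta,V_\beta)$.

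We next define a distance between ellipsoids. For $a\ne0$, map $\cE$ to the point $(\ip a\theta,e_V(a))$ of the hyperbolic upper half-plane. Let $\dist(\cE_0,\cE_1)$ be the supremum over $a$ of the hyperbolic distance between the two images. This is a metric, and the usual formula for hyperbolic distance gives
\begin{equation}\label{eq:dist}
4\sinh^2\frac{\dist(\cE_0,\cE_1)}2=\sup_{a\ne0}\frac{\big(e_{V_1}(a)-e_{V_0}(a)\big)^2+\ip a{\theta_1-\theta_0}^2}{e_{V_0}(a)\,e_{V_1}(a)} .
\end{equation}
Suppose $\dist(\cE_0,\cE_1)\le s\le1$. Then~\eqref{eq:dist} gives $e_{V_1}(a)\le\exp(s)\,e_{V_0}(a)$ and $|\ip a{\theta_1-\theta_0}|\le(\exp(s)-1)\,e_{V_0}(a)$. Hence
\begin{equation}\label{eq:close}
\|\theta_1-\theta_0\|_{V_0}\le2s,\qquad\|u\|_{V_0}\le(1+2s)\|u\|_{V_1}\quad\text{for all }u.
\end{equation}

\begin{theorem}\label{thm:growth}
For every $\beta\ge0$ and every ellipsoid $\cE$,
\[
F_\beta(\cE)-F_\beta(\cE_\beta)\ge\log\big(1+\tfrac1{64}\dist(\cE,\cE_\beta)^2\big).
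\]
\end{theorem}

\begin{proof}
Take any two ellipsoids $\cE_0,\cE_1$, with $\bar\theta$ and $\delta$ as in Theorem~\ref{thm:average}. Write $V_0=GG^\top$ and $V_1=GS^2G^\top$, where $S$ is symmetric and positive definite. Let $\cE_+=(\bar\theta,V_+)$, where
\[
V_+=GSG^\top+\tfrac1{64}\big(G(S-I)^2G^\top+\delta\delta^\top\big).
\]
We will show that
\begin{equation}\label{eq:mid}
F_\beta(\cE_+)\le\tfrac12F_\beta(\cE_0)+\tfrac12F_\beta(\cE_1)-\tfrac12\log\big(1+\tfrac1{64}\dist(\cE_0,\cE_1)^2\big).
\end{equation}
The theorem follows by taking $\cE_0=\cE_\beta$ and $\cE_1=\cE$.

For $a\ne0$, write $e_i=e_{V_i}(a)$, $b=\ip a\delta$ and $\nu=\|(S-I)G^\top a\|$. The triangle inequality gives $\nu\ge|e_1-e_0|$. Expanding $\nu^2$, we find
\[
a^\top GSG^\top a=e_0e_1-\tfrac12\big(\nu^2-(e_1-e_0)^2\big)\le e_0e_1 ,
\]
and consequently
\begin{equation}\label{eq:eplus}
e_{V_+}(a)^2\le e_0e_1+\tfrac1{64}\big((e_1-e_0)^2+b^2\big).
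\end{equation}

\emph{The term $H$.} Since $S+\frac12(S-I)^2=\frac12(I+S^2)$, we have $V_+\preceq\frac12(V_0+V_1)+\frac14\delta\delta^\top$. Thus $\|\bar\theta\|^2+\tr V_+$ is at most the average of $\|\theta_i\|^2+\tr V_i$. Next, $\det(GSG^\top)=(\det V_0\det V_1)^{1/2}$, and $\det(I+K)\ge1+\|K\|$ for $K\succeq0$. With~\eqref{eq:dist}, these facts give
\[
\frac{\det V_+}{(\det V_0\det V_1)^{1/2}}\ge1+\frac1{64}\sup_{a\ne0}\frac{\nu^2+b^2}{a^\top GSG^\top a}\ge1+\frac1{64}\dist(\cE_0,\cE_1)^2 .
\]
So~\eqref{eq:mid} holds with $H$ in place of $F_\beta$.

\emph{The terms $\Psi_{\ell,\beta}$.} It remains to show that $\Psi_{\ell,\beta}(\cE_+)$ is at most the average of $\Psi_{\ell,\beta}(\cE_0)$ and $\Psi_{\ell,\beta}(\cE_1)$. Let $\sigma_i$ attain the minimum in~\eqref{eq:Psi} at $\cE_i$. Let $\sigma_+\le2$ be the harmonic mean of $\sigma_0$ and $\sigma_1$. By convexity, $\sigma_+^{-q}\le\frac12(\sigma_0^{-q}+\sigma_1^{-q})$.

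We apply Theorem~\ref{thm:average} to the matrices $\sigma_0^2V_0$, $\sigma_1^2V_1$ and $\sigma_+^2V_+$. By~\eqref{eq:eplus}, its hypothesis holds if
\[
\sigma_+^2\Big(e_0e_1+\frac{(e_1-e_0)^2+b^2}{64}\Big)\le\sigma_0\sigma_1e_0e_1+\frac{(\sigma_1e_1-\sigma_0e_0)^2}8+\frac{b^2}{16}.
\]
The terms in $b^2$ compare correctly because $\sigma_+\le2$. For the other terms, put $x=\frac12\log(\sigma_1/\sigma_0)$ and $v=\frac12\log(e_1/e_0)$. Then $\sigma_+^2=\sigma_0\sigma_1/\cosh^2x$, and we need
\begin{equation}\label{eq:hyp}
1+\tfrac1{16}\sinh^2v\le\cosh^2x\,\big(1+\tfrac12\sinh^2(x+v)\big).
\end{equation}
The identity $\sinh v=\sinh(x+v)\cosh x-\cosh(x+v)\sinh x$ gives
\[
\sinh^2v\le4\sinh^2(x+v)\cosh^2x+2\sinh^2x .
\]
This implies~\eqref{eq:hyp}, and~\eqref{eq:mid} follows.
\end{proof}

For each $\beta$, fix optimal factors $\sigma_{\ell,\beta}$ in~\eqref{eq:Psi} at $\cE_\beta$. We define the \emph{gap} and the \emph{weights} by
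\[
\varphi(\beta)=\sum\nolimits_\ell\Ch f_\ell(\theta_\beta,\sigma_{\ell,\beta}^2V_\beta)-f^\circ\ge0,\qquad
\mu_{\ell,\beta}(\cE)=\Psi_{\ell,\beta}(\cE)-\beta f_\ell(\theta)\ge2^{-q}.
\]

\begin{lemma}\label{lem:bounds}
For $0\le\beta<\beta'$, the following hold.

\textup{1.} $\beta\varphi(\beta)+\frac12(\|\theta_\beta\|^2+\tr V_\beta)\le N+\frac12$.

\textup{2.} $\sum_\ell\mu_{\ell,\beta}(\cE_\beta)\le4N$.

\textup{3.} $F_\beta(\cE_\beta)\le\beta f^\circ+N+2+N\log(1+\beta d)$.

\textup{4.} $2\log\big(1+\frac1{64}\dist(\cE_\beta,\cE_{\beta'})^2\big)\le(\beta'-\beta)\big(\varphi(\beta)-\varphi(\beta')\big)$.

\textup{5.} The minimizer of $F_0$ is $(0,I)$, and $\varphi(0)\le2d$.
\end{lemma}

Part~2 makes sampling possible, because its bound does not depend on $d$. Parts~1 and~4 will bound the number of passes.

\subsection{Following the Path in Few Passes}\label{sec:follow}

We use the grid
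\[
\beta_i=\frac\tau d\,2^{i/J},\qquad J=\Big\lceil\frac{N+1}\tau\Big\rceil,\qquad i=0,1,\dots,i_{\max}.
\]
Here $i_{\max}$ is the first positive multiple of $J$ at which
\begin{equation}\label{eq:end}
N+3+N\log(1+\beta_id)\le\epsilon\beta_i .
\end{equation}
Thus $\beta$ doubles $O(\Lambda)$ times. Since $\beta_{i+1}-\beta_i\le\beta_i/J$, parts~1, 4 and~5 of Lemma~\ref{lem:bounds} give
\begin{equation}\label{eq:grid}
\dist\big((0,I),\cE_{\beta_0}\big)\le r,\qquad\dist(\cE_{\beta_i},\cE_{\beta_{i+1}})\le r .
\end{equation}
The algorithm stores only ellipsoids from a fixed finite set.

\begin{lemma}\label{lem:net}
There is a set $\cN$ of ellipsoids, depending only on $N,d,\epsilon$, with $(0,I)\in\cN$ and $\log|\cN|=O(N^3\Lambda)$, that has the following property. For each $i\le i_{\max}$, some $\cE\in\cN$ satisfies $\dist(\cE,\cE_{\beta_i})\le r$ and $F_{\beta_i}(\cE)\le F_{\beta_i}(\cE_{\beta_i})+\tau/2$.
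\end{lemma}

\subsubsection{What one pass reveals}

The weight of a term bounds its deviation from a tangent on a whole neighborhood. By a \emph{tangent} at a point, we mean an affine minorant that is exact at that point.

\begin{lemma}\label{lem:stable}
Let $\cE_c=(\theta_c,V_c)$, and suppose $\mu=\mu_{\ell,\beta}(\cE_c)\le2^q$. Let $l$ be a tangent of $f_\ell$ at $\theta_c$. If $\cE=(\theta,V)$ satisfies $\dist(\cE,\cE_c)\le6r$, and $\beta\le\beta'\le2\beta$, then
\[
0\le\Psi_{\ell,\beta'}(\cE)-\beta'l(\theta)\le3q\mu .
\]
\end{lemma}

\begin{proof}
Let $h=f_\ell-l\ge0$. The lower bound is immediate. Let $\sigma$ attain the minimum defining $\Psi_{\ell,\beta}(\cE_c)$. Then
\[
\mu=\beta\,\Ch h(\theta_c,\sigma^2V_c)+\sigma^{-q},
\]
so $\sigma\ge\frac12$. Taking $p=1/q$ in~\eqref{eq:chord} and using $h\ge0$, we obtain
\begin{equation}\label{eq:inside}
\beta h(x)\le q\mu\qquad\text{whenever}\quad\|x-\theta_c\|_{V_c}\le(1-1/q)\sigma .
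\end{equation}
Put $\sigma'=(1-2/q)\sigma$. By~\eqref{eq:close}, every endpoint $x$ of a chord allowed in $\Ch h(\theta,\sigma'^2V)$ satisfies
\[
\|x-\theta_c\|_{V_c}\le12r+(1+12r)\sigma'\le\sigma'+36r\sigma=(1-1/q)\sigma .
\]
So~\eqref{eq:inside} gives $\beta'\,\Ch h(\theta,\sigma'^2V)\le2q\mu$. Also $\sigma'^{-q}\le16\sigma^{-q}\le q\mu$. Using $\sigma'$ in~\eqref{eq:Psi} completes the proof.
\end{proof}

\begin{theorem}\label{thm:summary}
Suppose that we are given $i<i_{\max}$ and $\cE_c\in\cN$ with $\dist(\cE_c,\cE_{\beta_i})\le r$. Let
\[
\mathcal U=\{\cE\in\cN:\dist(\cE,\cE_c)\le6r\}.
\]
One deterministic pass with $B(N\Lambda)^{O(1)}$ bits of memory produces a summary that determines $F_{\beta_j}(\cE)$ to within $\tau/4$, for all $\cE\in\mathcal U$ and all $i\le j\le i+J$.
\end{theorem}

\begin{proof}
Write $\mu_\ell=\mu_{\ell,\beta_i}(\cE_c)$. By part~2 of Lemma~\ref{lem:bounds}, we may apply Lemma~\ref{lem:stable} with center $\cE_{\beta_i}$ and evaluate it at $\cE_c$. Since $f_\ell$ lies above its tangent, this gives $\mu_\ell\le3q\,\mu_{\ell,\beta_i}(\cE_{\beta_i})$. Hence
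\[
\sum\nolimits_\ell\mu_\ell\le12qN\le2^q,
\]
and Lemma~\ref{lem:stable} also applies with center $\cE_c$.

Let $l_\ell$ be the tangent of $f_\ell$ at $\theta_c$ whose gradient has least norm. Let $n_\ell=\lceil2^q\mu_\ell\rceil$, so that $n=\sum_\ell n_\ell\le24qN2^q$. Let $\mathcal Q$ be the set of pairs $(\cE,j)$ in the statement. Define $v_\ell:\mathcal Q\to\R$ by
\[
v_\ell(\cE,j)=\frac{\Psi_{\ell,\beta_j}(\cE)-\beta_jl_\ell(\theta)}{n_\ell}\in[0,\,3q2^{-q}].
\]
The function $v_\ell$ is determined by $\cE_c$, $i$ and the description of $f_\ell$. We have
\[
F_{\beta_j}(\cE)=H(\cE)+\beta_j\sum\nolimits_\ell l_\ell(\theta)+\sum\nolimits_\ell n_\ell v_\ell(\cE,j).
\]
The pass accumulates the affine function $\sum_\ell l_\ell$ with rounded coefficients. All relevant centers have norm $O(\sqrt N)$, by~\eqref{eq:close} and part~1 of Lemma~\ref{lem:bounds}. So $O(\Lambda)$ bits per coefficient keep the resulting error in $F_{\beta_j}$ below $\tau/8$.

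For the last sum, we keep buffers at levels $s=0,1,\dots$. Each holds at most $2k$ terms, and a term at level $s$ counts $2^s$ times. On reading $f_\ell$, we insert $n_\ell$ copies of it, one at a time, at level $0$. Whenever a buffer fills, we split it into $k$ pairs, move one member of each pair to the next level, and delete the others.

If the members were chosen by independent fair coins, Hoeffding's inequality and a union bound would show that, with probability at least $1/2$, the represented sum changes by at most
\[
2^s\cdot3q2^{-q}\sqrt{2k\log(4|\mathcal Q|)}
\]
at every point of $\mathcal Q$. We take the first choice with this property. Level $s$ fills at most $n/(2^{s+1}k)$ times, and there are $O(q)$ levels. The total error is therefore
\[
O\Big(q^3N\sqrt{\log(4|\mathcal Q|)/k}\Big).
\]
This is at most $\tau/8$ for a suitable $k=(N\Lambda)^{O(1)}$. The buffers occupy $O(qkB)$ bits.
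\end{proof}

\subsubsection{Counting the passes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm maintains an index $i$ and an ellipsoid $\hat\cE_i\in\cN$ with $\dist(\hat\cE_i,\cE_{\beta_i})\le r$. It starts with $i=0$ and $\hat\cE_0=(0,I)$, which is valid by~\eqref{eq:grid}. Until $i=i_{\max}$, it repeats the following steps.
\begin{enumerate}
\item Make one pass and compute the summary of Theorem~\ref{thm:summary} with $\cE_c=\hat\cE_i$.
\item For $j=i+1,i+2,\dots$, let $\hat\cE_j$ minimize the estimate of $F_{\beta_j}$ over $\mathcal U$. Stop at the first $j$ such that $\dist(\hat\cE_j,\cE_c)>3r$ or $J$ divides $j$.
\item Replace $i$ by $j$, and keep only $\hat\cE_j$.
\end{enumerate}

\emph{Correctness.} Suppose that step~2 reaches $j$ and that $\dist(\hat\cE_{j-1},\cE_{\beta_{j-1}})\le r$. Since $\dist(\hat\cE_{j-1},\cE_c)\le3r$, the bound~\eqref{eq:grid} gives $\dist(\cE_{\beta_j},\cE_c)\le5r$. Thus $\mathcal U$ contains the ellipsoid supplied by Lemma~\ref{lem:net} for the index $j$. The estimates have error at most $\tau/4$, so
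\begin{equation}\label{eq:near}
F_{\beta_j}(\hat\cE_j)\le F_{\beta_j}(\cE_{\beta_j})+\tau .
\end{equation}
Theorem~\ref{thm:growth} now gives $\dist(\hat\cE_j,\cE_{\beta_j})\le r$, which continues the induction.

At $j=i_{\max}$, let $\hat\theta$ be the center of $\hat\cE_j$. Then $\beta_jf(\hat\theta)\le F_{\beta_j}(\hat\cE_j)$. Combining~\eqref{eq:near}, part~3 of Lemma~\ref{lem:bounds} and~\eqref{eq:end}, we get $f(\hat\theta)\le f^\circ+\epsilon$. We output $\mathrm P_\cK\hat\theta$.

\emph{Number of passes.} Consider the indices between two consecutive multiples of $J$, over which the parameter increases from some $\beta$ to $2\beta$. Every pass in this range, except possibly the last, ends with $\dist(\hat\cE_j,\hat\cE_i)>3r$. For such a pass, $\dist(\cE_{\beta_i},\cE_{\beta_j})>r$. Part~4 of Lemma~\ref{lem:bounds} then gives
\[
(\beta_j-\beta_i)\big(\varphi(\beta_i)-\varphi(\beta_j)\big)\ge2\tau .
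\]
It also shows that $\varphi$ is nonincreasing. Let $P$ be the number of these passes. Taking square roots, summing, and using the Cauchy--Schwarz inequality, we obtain
\[
P\sqrt{2\tau}\le\sqrt{\beta\,\varphi(\beta)}\le\sqrt{N+1}.
\]
By~\eqref{eq:par}, $P=O(q\sqrt N)$. There are $O(\Lambda)$ doublings, which gives the bound on passes. The bound on memory follows from Lemma~\ref{lem:net} and Theorem~\ref{thm:summary}.
\end{proof}

\subsection{The Proposed CES Rule}\label{sec:rule}

Fix $\gamma\in(0,1]$. CES first applies Theorem~\ref{thm:main} to the $d+1$ functions $\theta\mapsto g_\ell(M\theta)/(3M^2)$ on the unit ball, with $\epsilon=\gamma^2/(54M^2)$. Let $\hat\theta$ be $M$ times the output. In one more pass, it applies the test
\begin{equation}\label{eq:rule}
\{v:\|v-A_\ell\hat\theta\|\le2\gamma/3\}\subseteq\partial R_\ell(0)\quad\Longrightarrow\quad\text{discard feature }\ell .
\end{equation}
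For $R_\ell=\lambda\|\cdot\|$, the test is simply $\|A_\ell\hat\theta\|\le\lambda-2\gamma/3$.

\begin{theorem}\label{thm:ces}
For the model~\eqref{eq:model} under~\eqref{eq:M}, the following hold.

\textup{1.} Every feature that CES discards has a zero row in every solution.

\textup{2.} CES discards every feature that is inactive with margin $\gamma$.

\textup{3.} CES makes $O\big(\sqrt N\log(2dN)\log(4dNM/\gamma)\big)$ passes and uses $B\big(N\log(4dNM/\gamma)\big)^{O(1)}$ bits of memory.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives part~3 and the bound $g(\hat\theta)\le g(\theta^*)+\gamma^2/18$. By Lemma~\ref{lem:dual},
\[
\|A_\ell\hat\theta-A_\ell\theta^*\|\le\|\hat\theta-\theta^*\|\le\gamma/3 .
\]
The ball in~\eqref{eq:rule} therefore has $A_\ell\theta^*$ in its interior, and Lemma~\ref{lem:dual} gives part~1. That ball also lies within distance $\gamma$ of $A_\ell\theta^*$, which gives part~2.
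\end{proof}

In the terminology of \citet{Wang2015}, CES has rejection ratio $1$ whenever all inactive features have margin $\gamma$. Copies of CES for different regularization parameters can share their passes. An entire grid of parameters can thus be screened within the same bound on passes, with the memory multiplied by the size of the grid.

\begin{remark}
Evaluating~\eqref{eq:chord} requires maximizing a convex function over an ellipsoid, which is hard in general. For $R_\ell=\lambda\|\cdot\|$, we have $g_\ell(\theta)=M\max\{\|A_\ell\theta\|-\lambda,0\}$. Once the two scalars $p$ and $\ip{A_\ell\theta}{A_\ell u}$ are fixed, it remains to maximize $\|A_\ell u\|^2$ over an ellipsoid. This is the type of problem that DPC solves for each feature. Our algorithm also uses exhaustive search in the halving step and over $\mathcal U$, and we do not claim that it is fast as stated.
\end{remark}

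\section{Other Convex Programs}\label{sec:other}

Theorem~\ref{thm:main} applies directly to empirical risk minimization with $N$ parameters, $d$ samples, and any Lipschitz convex losses. We record three further consequences.

\begin{corollary}
The following hold.

\textup{1.} In Theorem~\ref{thm:main}, add $d$ constraints $c_\ell(\theta)\le0$, also given as items, where each $c_\ell$ is convex and $1$-Lipschitz. Suppose that they have a common solution in $\cK$. Within the same asymptotic bounds, one can find a point that violates each constraint by at most $\epsilon$ and whose objective exceeds the constrained optimum by at most $\epsilon$.

\textup{2.} Suppose that the terms in Theorem~\ref{thm:main} are divided among any number of machines. Then $O(\sqrt N\log(2dN)\Lambda)$ rounds of communication with a coordinator suffice, with messages of $B(N\Lambda)^{O(1)}$ bits.

\textup{3.} A sum of $d$ submodular functions on $N$ elements, with integer values in $[-U,U]$ for some $U\ge1$, can be minimized exactly in $O(\sqrt N\log(2dN)\log(4dNU))$ passes and $B(N\log(4dNU))^{O(1)}$ bits.
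\end{corollary}

\begin{proof}
1. Minimize $f+\frac{2d+1}\epsilon\sum_\ell\max\{c_\ell,0\}$ to accuracy $\epsilon$, after rescaling. The resulting value is at most the constrained optimum plus $\epsilon$. Since $f$ varies by at most $2d$ on $\cK$, the total violation is at most $\epsilon$.

2. In each round, the coordinator broadcasts $(i,\cE_c)$. Each machine summarizes its own terms, and the coordinator adds the summaries. The total number of halvings at level $s$ is still at most $n/(2^{s+1}k)$, so the error bound is unchanged.

3. The Lov\'asz extension of each term is convex and $2U\sqrt N$-Lipschitz on $[0,1]^N$. The extension of the sum has the same minimum as the sum itself. Its value at any point is a convex combination of the values on at most $N+1$ level sets of that point. Minimize the extension to accuracy $\frac12$, and evaluate these sets in one more pass. By integrality, the best of them is optimal.
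\end{proof}

Part~1 includes second-order cone constraints and linear matrix inequalities. The number of passes does not depend on the sizes of the cones.

\section{Conclusion}\label{sec:conclusion}

We have shown that every sum of Lipschitz convex functions of $N$ variables can be minimized to high accuracy in $\widetilde O(\sqrt N)$ passes with polynomial memory. The square-root bound known for linear programming thus needs no polyhedral structure. For multi-task feature learning, it gives a rule that is safe and also discards every feature with a prescribed margin, for arbitrary data matrices and convex row penalties. Natural next steps are to reduce the memory to $\widetilde O(N^2)$, as is possible for linear programs, and to find a fast implementation for the penalties used in practice.

\appendix

\section{Proof of Lemma~\ref{lem:dual}}

1. By~\eqref{eq:M}, $\|z^*\|\le M$. At $\theta^*$, the optimality conditions show that $z^*$ and $w_*^\ell$ attain the maxima defining $g_0$ and $g_\ell$. Hence $g(\theta^*)=-\cL(z^*)-\sum_\ell R_\ell(w_*^\ell)$.

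For $\|\theta\|\le M$, put $\xi=\theta-\theta^*$. Use $z=z^*-\xi$ in $g_0(\theta)$, which is allowed because $\|z\|\le3M$, and use $w_*^\ell$ in $g_\ell(\theta)$. Smoothness gives $\cL(z)\le\cL(z^*)+\ip{\theta^*}\xi+\frac12\|\xi\|^2$. Therefore
\[
g(\theta)\ge\ip\theta\xi-\cL(z)-\sum\nolimits_\ell R_\ell(w_*^\ell)\ge g(\theta^*)+\tfrac12\|\xi\|^2 .
\]

2. Let $W$ be any solution, and let $z=\sum_\ell A_\ell^\top w^\ell$. Convexity gives
\[
\cL(z)\ge\cL(z^*)-\ip{\theta^*}{z-z^*},\qquad
R_\ell(w^\ell)\ge R_\ell(w_*^\ell)+\ip{A_\ell\theta^*}{w^\ell-w_*^\ell}.
\]
The sum of these inequalities is an equality, so each of them is. It follows that $A_\ell\theta^*\in\partial R_\ell(w^\ell)$. By monotonicity of the subdifferential, $\ip{A_\ell\theta^*-v}{w^\ell}\ge0$ for all $v\in\partial R_\ell(0)$. Taking $v=A_\ell\theta^*+sw^\ell$ with a small $s>0$ yields $w^\ell=0$. \qed

\section{Proof of Lemma~\ref{lem:bounds}}

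We regard $(\theta_\beta,V_\beta,\sigma_{1,\beta},\dots,\sigma_{d,\beta})$ as a joint minimizer. We will also use the bound
\begin{equation}\label{eq:lip}
\Ch f_\ell(\theta,4t^2I)\le f_\ell(\theta)+t\qquad(t>0).
\end{equation}
It holds because the expression in~\eqref{eq:chord} exceeds $f_\ell(\theta)$ by at most $2p(1-p)\|u\|$.

1. For $t\in(0,1)$, compare with the ellipsoid $(\theta^\circ+t(\theta_\beta-\theta^\circ),\,t^2V_\beta)$ and the same factors. The determinant term increases by $-N\log t$. The chord envelopes and the quadratic terms are convex in $t$ on $[0,1]$. Hence
\[
0\le-N\log t-(1-t)\Big[\beta\varphi(\beta)+\tfrac12\big(\|\theta_\beta\|^2+\tr V_\beta-\|\theta^\circ\|^2\big)\Big].
\]
Divide by $1-t$ and let $t\uparrow1$.

2. Keep the center, replace $V_\beta$ by $t^2V_\beta$, and divide by $t$ each factor that is less than $2$. This is allowed when $t<1$ is close to $1$. Neither the trace nor any chord envelope increases, so
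\[
0\le-N\log t-(1-t^q)\sum_{\ell:\,\sigma_{\ell,\beta}<2}\sigma_{\ell,\beta}^{-q}.
\]
Letting $t\uparrow1$ bounds the sum by $N/q$. The remaining factors contribute at most $d2^{-q}\le1$. Since $f(\theta_\beta)\ge f^\circ$, we conclude that
\[
\sum\nolimits_\ell\mu_{\ell,\beta}(\cE_\beta)\le\beta\varphi(\beta)+N/q+1\le4N .
\]

3. Evaluate the objective at $(\theta^\circ,t^2I)$ with $t=1/(1+\beta d)$ and all factors equal to $2$. By~\eqref{eq:lip}, the sum over $\ell$ is at most $\beta f^\circ+2$. Also $H\le N+N\log(1+\beta d)$.

4. Keeping the factors fixed while changing the parameter gives
\begin{align*}
F_{\beta'}(\cE_\beta)&\le F_\beta(\cE_\beta)+(\beta'-\beta)\big(\varphi(\beta)+f^\circ\big),\\
F_\beta(\cE_{\beta'})&\le F_{\beta'}(\cE_{\beta'})-(\beta'-\beta)\big(\varphi(\beta')+f^\circ\big).
\end{align*}
Add these inequalities and apply Theorem~\ref{thm:growth} at $\beta$ and at $\beta'$.

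5. At $\beta=0$, all factors equal $2$, and $H$ is minimized at $(0,I)$. By~\eqref{eq:lip}, $\varphi(0)\le f(0)+d-f^\circ\le2d$. \qed

\section{Proof of Lemma~\ref{lem:net}}

Let $\zeta=2^{-\lceil cN\Lambda\rceil}$, where $c$ is a sufficiently large absolute constant. Let $\cN$ consist of all $(\theta,E^2)$ such that $E$ is symmetric and positive definite, and all entries of $\theta$ and $E$ are multiples of $\zeta$ in $[-2N,2N]$. Then $(0,I)\in\cN$ and $\log|\cN|=O(N^3\Lambda)$.

Fix $\beta=\beta_i$, so that $\beta\le\exp(O(\Lambda))$. By part~1 of Lemma~\ref{lem:bounds}, both $\theta_\beta$ and $V_\beta^{1/2}$ have norm at most $\sqrt{2N+1}<2N$. By part~3, $H(\cE_\beta)=O(N\Lambda)$. Each eigenvalue $s$ of $V_\beta$ contributes the positive amount $\frac12(s-\log s)$ to $H$. Hence $\|V_\beta^{-1}\|\le\exp(O(N\Lambda))$.

Round the entries of $\theta_\beta$ and $V_\beta^{1/2}$ to the nearest multiples of $\zeta$. Each changes by at most $N\zeta$ in norm, so the result $\cE$ belongs to $\cN$ when $c$ is large. With the factors held fixed, each chord envelope changes by at most $3N\zeta$. By the bound on $\|V_\beta^{-1}\|$, both $|H(\cE)-H(\cE_\beta)|$ and $\dist(\cE,\cE_\beta)$ are at most $\zeta\exp(O(N\Lambda))$. Since $\log(1/\tau)=O(\Lambda)$, a large enough $c$ gives both required inequalities. \qed

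\begin{thebibliography}{99}\small

\bibitem[Anstreicher(2004)]{Anstreicher2004}
K.~M. Anstreicher. The volumetric barrier for convex quadratic constraints. \emph{Mathematical Programming}, 100, 2004.

\bibitem[Argyriou et~al.(2007)]{Argyriou2007}
A.~Argyriou, T.~Evgeniou, and M.~Pontil. Multi-task feature learning. In \emph{NIPS 19}, 2007.

\bibitem[Assadi et~al.(2019)]{Assadi2019}
S.~Assadi, N.~Karpov, and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019. arXiv:1903.05617.

\bibitem[Bobkov(1997)]{Bobkov1997}
S.~G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Annals of Probability}, 25, 1997.

\bibitem[Bubeck et~al.(2019)]{Bubeck2019}
S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

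\bibitem[Carmon et~al.(2021)]{Carmon2021}
Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem[Chazelle and Matou\v{s}ek(1996)]{Chazelle1996}
B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{Journal of Algorithms}, 21, 1996.

\bibitem[Clarkson(1995)]{Clarkson1995}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[El~Ghaoui et~al.(2012)]{Ghaoui2012}
L.~El~Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific Journal of Optimization}, 8, 2012.

\bibitem[Jambulapati et~al.(2024)]{Jambulapati2024}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford. Sparsifying generalized linear models. In \emph{STOC}, 2024.

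\bibitem[Khachiyan and Todd(1993)]{Khachiyan1993}
L.~G. Khachiyan and M.~J. Todd. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. \emph{Mathematical Programming}, 61, 1993.

\bibitem[Lee and Sidford(2019)]{Lee2019}
Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033, 2019.

\bibitem[Lee et~al.(2019)]{LSZ2019}
Y.~T. Lee, Z.~Song, and Q.~Zhang. Solving empirical risk minimization in the current matrix multiplication time. In \emph{COLT}, 2019.

\bibitem[Liu et~al.(2023)]{Liu2023}
S.~C. Liu, Z.~Song, H.~Zhang, L.~Zhang, and T.~Zhou. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In \emph{ICALP}, 2023. arXiv:2009.06106.

\bibitem[Ndiaye et~al.(2017)]{Ndiaye2017}
E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon. Gap Safe screening rules for sparsity enforcing penalties. \emph{JMLR}, 18, 2017.

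\bibitem[Ndiaye et~al.(2020)]{Ndiaye2020}
E.~Ndiaye, O.~Fercoq, and J.~Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709, 2020.

\bibitem[Nesterov and Nemirovski(1994)]{Nesterov1994}
Y.~Nesterov and A.~Nemirovski. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[Nesterov and Nemirovski(2008)]{Nesterov2008}
Y.~Nesterov and A.~Nemirovski. Primal central paths and Riemannian distances for convex sets. \emph{Foundations of Computational Mathematics}, 8, 2008.

\bibitem[Vaidya(1996)]{Vaidya1996}
P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73, 1996.

\bibitem[van~den Brand et~al.(2026)]{Brand2026}
J.~van~den Brand, Z.~Song, and A.~Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.

\bibitem[Wang and Ye(2015)]{Wang2015}
J.~Wang and J.~Ye. Safe screening for multi-task feature learning with multiple data matrices. In \emph{ICML}, 2015. arXiv:1505.04073.

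\bibitem[Wang et~al.(2015)]{Wang2015b}
J.~Wang, P.~Wonka, and J.~Ye. Lasso screening rules via dual polytope projection. \emph{JMLR}, 16, 2015.

\end{thebibliography}

\end{document}
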